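# ON SOLVING SPLIT MONOTONE INCLUSIONS WITH AN OPTIMAL NUMBER OF EVALUATIONS OF EACH OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable split monotone variational inclusion problems with multiple output sets in real Hilbert spaces, with known linear operators and uniformly continuous monotone single-valued operators. We construct a deterministic method that converges strongly to the minimum-norm solution. It reaches residual $\varepsilon$ after $O(d_i\log(\Gamma/\varepsilon))$ evaluations of the operators on the $i$th space, simultaneously for every space of finite dimension $d_i$. Here $\Gamma$ bounds the number of outputs and the size of the data and of the solution. The dimensions of the other spaces, which may be infinite, do not enter. If the $i$th linear operator is onto and $\varepsilon$ is small, this order is optimal among deterministic methods with the same oracles, even when the other inclusions are absent. In finite dimensions the method needs polynomially many real arithmetic operations. We also treat sums of monotone operators. In particular, a sum of $N$ Lipschitz convex functions, the $i$th depending on $d_i$ variables, can be minimized to normalized accuracy $\varepsilon$ with $O(d_i\log(2N/\varepsilon))$ subgradients of the $i$th function, for all $i$ at once.

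**Keywords.** Cutting-plane method; Monotone inclusion problems; Multiple output sets; Oracle complexity; Split inverse problems.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 90C25, 90C60.

## 1. INTRODUCTION

In many inverse problems, such as radiation therapy planning, conditions are imposed both on an unknown vector and on its linear images. The first model of this kind was the *split feasibility problem* of Censor and Elfving [1], in which each condition is membership in a convex set. Censor, Gibali and Reich [2] replaced these conditions by variational inequalities, and Moudafi [3] replaced them by monotone inclusions. Several images were allowed in [4].

These models are contained in the *Split Monotone Variational Inclusion Problem with Multiple Output Sets* (SMVIPMOS) of Uzor et al. [5]. Let $H_0=H,H_1,\dots,H_N$ be real Hilbert spaces, and let $T_i:H\to H_i$ be bounded linear operators with $T_0=I$. Let $f_i:H_i\to H_i$ be monotone, let $F_i:H_i\to2^{H_i}$ be maximal monotone, and put $A_i=f_i+F_i$. The task is to find a point of
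$$\Omega:=\{x\in H:\ 0\in A_i(T_ix),\ i=0,1,\dots,N\}.\tag{1.1}$$
A method may evaluate $f_i$ and the resolvent of $F_i$.

The methods of [3, 5] require co-coercive operators $f_i$. For one output, Izuchukwu et al. [6] weakened this to Lipschitz continuity. Ogunleye, Mewomo, Alakoya and Iyiola [7] asked for the minimum-norm point of (1.1) when the $f_i$ are only uniformly continuous. They proposed a Tseng-type method in which every output has its own adaptive step size.

**Remark 1.1.** The analysis in [7] gives no rate. It rests on a positive lower bound for the step sizes [7, Lemma 4.1], derived from an estimate $\|fs-fy\|\le L\|s-y\|+\varepsilon$. There $\varepsilon$ varies with the iterates while $L$ stays fixed, although $L$ depends on $\varepsilon$. We therefore use no result of [7]. For a single variational inequality, such step sizes are analyzed in [8] without a lower bound. Bounds polynomial in $1/\varepsilon$ are known for Hölder continuous operators [9] and for locally Lipschitz operators [10].

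In finite dimensions, cutting-plane methods give bounds logarithmic in $1/\varepsilon$ without Lipschitz continuity [11, 12]. Applied to a product-space formulation of (1.1), they evaluate all the operators at every step. With $d_i=\dim H_i$, the resulting bound for *each* operator is of order at least $(d_0+\dots+d_N)\log(1/\varepsilon)$.

The closest result that avoids this loss concerns convex minimization. Dong, Jiang, Lee, Padmanabhan and Ye [13] minimize a sum of Lipschitz convex functions, the $i$th depending on $d_i$ variables, with $O(d\log(d/\varepsilon))$ subgradient calls in total, where $d=\sum_id_i$. Ghadiri et al. [14] extend this to a weighted total, with weights fixed in advance.

**Remark 1.2.** The methods of [13, 14] maintain inner and outer approximations of epigraphs, so they need an objective function. Moreover, a bound on the total allows one operator to receive most of the calls.

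This leads to the following question. *Can (1.1) be solved while every operator is evaluated, up to a constant factor, only as often as its own inclusion would require?*

We answer it affirmatively for the finite-dimensional spaces $H_i$ and high accuracy. Accuracy is measured by the residuals
$$e_i(x):=\|T_ix-(I+A_i)^{-1}T_ix\|.$$
The inequality $e_i(x)\le\varepsilon$ implies that $T_ix$ is within $\varepsilon$ of a point at which $A_i$ has a value of norm at most $\varepsilon$. The operators $T_i$ are regarded as known. Our results are as follows.

1. Let $\Omega\neq\emptyset$, and let the $f_i$ be continuous with at most linear growth, which uniform continuity implies. We approximate the minimum-norm solution with all residuals at most $\varepsilon$. For every $i$ with $d_i<\infty$, we use $O(d_i\log(\Gamma/\varepsilon))$ evaluations of $f_i$ and of $(I+F_i)^{-1}$, where $\Gamma$ is the bound in Assumption 3.2 (Theorem 4.2).
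2. If $T_i$ is onto and $\varepsilon$ is small, every deterministic method using these two maps needs this order of evaluations (Theorem 6.1).
3. The same upper bound holds for sums of linearly composed monotone operators, under the hypotheses of Theorem 5.2. For the problem of [13], this replaces the bound on the total by a bound for every summand (Theorem 5.3). To our knowledge, this is new even in the convex case.

The method uses several known ideas. Our cuts are the affine functions that define the Fitzpatrick function [15]. Their sums are the separators of projective splitting [16], for which a greedy choice of operator appears in [17]. Progress is measured with inscribed ellipsoids, following Tarasov, Khachiyan and Erlikh [18, 19].

Two further ingredients give the result. One extra scalar variable per operator lets us identify, without any evaluation, an operator that must yield a cut. A concave potential with growing weights then bounds the number of cuts of each operator separately.

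Section 2 collects the tools, and Section 3 states the method. Section 4 contains its analysis, and Section 5 gives applications. The lower bound is proved in Section 6, and Section 7 concludes.

## 2. PRELIMINARIES

All spaces are nonzero real Hilbert spaces, and products carry the usual Hilbert norm. We write $\operatorname{Gr}(M)$ for the graph of $M$, and $J^M=(I+M)^{-1}$ for its resolvent with unit step. The letters $C$ and $c$ denote positive absolute constants.

**Definition 2.1.** An *oracle* for a monotone operator $M:E\to2^E$ assigns to each $(z,v)\in E\times E$ a pair $(y,a)\in\operatorname{Gr}(M)$ such that
$$\langle z-y,v-a\rangle\le0.\tag{2.1}$$

A forward evaluation gives an oracle: take $y=z$ and $a\in Mz$. So does a resolvent evaluation: take $y=J^M(z+v)$ and $a=z+v-y$.

**Lemma 2.1.** [21] *Let $M:E\to2^E$ be maximal monotone.*

(i) *If $f:E\to E$ is continuous and monotone, then $f+M$ is maximal monotone. If $f$ is also strongly monotone, then $f+M$ has exactly one zero.*

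(ii) *The map $s\mapsto(J^Ms,s-J^Ms)$ is nonexpansive from $E$ into $E\times E$. Every firmly nonexpansive map on $E$ is the resolvent of a maximal monotone operator.*

(iii) *The set $M^{-1}(0)$ is closed and convex. If $s_n\rightharpoonup s$ and $s_n-J^Ms_n\to0$, then $0\in Ms$.*

**Lemma 2.2.** [22] *If $f:E\to E$ is uniformly continuous, there is $L$ such that $\|fs-fy\|\le L\|s-y\|+1$ for all $s,y$. In particular, $f$ has at most linear growth.*

**Lemma 2.3.** [23, Section 5.2] *Let a compact convex set in $\mathbb R^q$ lie in a given ball of radius $R_1$ and contain a ball of radius $r_1$. Let a continuous convex function have oscillation at most $V_1$ on this set. The ellipsoid method finds a feasible point whose value is within $\xi$ of the minimum in*
$$O\Big(q^2\log\frac{2R_1(V_1+\xi)}{r_1\xi}\Big)$$
*steps. Each step uses $O(q^2)$ operations, one separation test, and at most one value and subgradient at an interior point.*

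Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$. For a compact convex set $P\subset\mathbb R^D$ and $p\in P$, define
$$V(p,P):=\max\{\det X:\ X=X^{\mathsf T}\succeq0,\ p+X\mathbb B\subset P\}.$$
Up to a constant factor, this is the largest volume of an ellipsoid in $P$ with center $p$. The constraint is jointly convex in $(p,X)$, and $(\det X)^{1/D}$ is concave. Hence $V(\cdot,P)^{1/D}$ is concave on $P$, and so is its square root.

The next lemma shows that a cut improves the midpoint inequality for this square root. Inequality (2.3) in its proof is a form of the basic estimate of the method of inscribed ellipsoids [18, 19].

**Lemma 2.4.** *Let $p\in P$, let $\ell$ be affine with $\ell(p)<0$, and let $p'\in P':=P\cap\{\ell\ge0\}$. Then*
$$2V\Big(\frac{p+p'}2,P\Big)^{\frac1{2D}}\ge V(p,P)^{\frac1{2D}}+e^{\frac1{70D}}\,V(p',P')^{\frac1{2D}}.\tag{2.2}$$

*Proof.* Put $V=V(p,P)$, $V'=V(p',P')$ and $V''=V((p+p')/2,P)$. We first show that
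$$(V'')^2\ge\tfrac98VV'.\tag{2.3}$$
We may assume $VV'>0$. Since (2.3) is invariant under affine changes of variables, we may take the two extremal ellipsoids to be $b+X\mathbb B$ and $-b+\mathbb B$, where $p=b$, $p'=-b$ and $X\succ0$. Then $VV'=\det X$. Since $p\notin P'$, we have $\|b\|>1/2$.

The support function $\sigma$ of $P$ satisfies
$$\sigma(u)-\langle b,u\rangle\ge\|Xu\|,\qquad \sigma(u)+\langle b,u\rangle\ge\|u\|.$$
Thus $\sigma(u)\ge0$, and multiplication gives $\sigma(u)^2\ge\langle Xu,u\rangle+\langle b,u\rangle^2$. Therefore $(X+bb^{\mathsf T})^{1/2}\mathbb B\subset P$. If $\|X\|\le2$, it follows that
$$(V'')^2\ge\det X\,\big(1+\langle X^{-1}b,b\rangle\big)\ge\tfrac98\det X.$$
If $\|X\|>2$, we use $\frac12(X+I)\mathbb B\subset P$ instead. In terms of the eigenvalues $\xi_k$ of $X$,
$$(V'')^2\ge\det X\prod_k\frac{(1+\xi_k)^2}{4\xi_k}\ge\tfrac98\det X,$$
because every factor is at least $1$ and one is at least $9/8$. This proves (2.3).

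Let $\alpha,\alpha',\alpha''$ be the $2D$th roots of $V,V',V''$, and put $\theta=e^{1/(70D)}$. Concavity of $V(\cdot,P)^{1/D}$ gives $2(\alpha'')^2\ge\alpha^2+(\alpha')^2$. Since $8/70<\log(9/8)$, inequality (2.3) gives $(\alpha'')^2\ge\theta^4\alpha\alpha'$. The convex function $t^2+t^{-3}$ is at most $2$ on $[1,1.1]$, so $2-\theta^2\ge\theta^{-3}$. Consequently,
$$4(\alpha'')^2=2\theta^2(\alpha'')^2+2(2-\theta^2)(\alpha'')^2\ge\theta^2\big(\alpha^2+(\alpha')^2\big)+2\theta\alpha\alpha'\ge(\alpha+\theta\alpha')^2.\qquad\square$$

## 3. PROPOSED METHOD

We first state a method for a linearly coupled system of inclusions, and then apply it to (1.1). On $E=E_1\times\dots\times E_m$, consider the problem
$$\text{find } z^*\in E\text{ such that }0\in M_jz_j^*+(Bz^*)_j,\qquad j=1,\dots,m.\tag{3.1}$$

**Assumption 3.1.**

(a) Each $M_j:E_j\to2^{E_j}$ is monotone and is given by an oracle.

(b) $B:E\to E$ is a known continuous affine map that is $\mu$-strongly monotone, with $\mu>0$.

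(c) Numbers $R\ge1$ and $\beta\ge2R$ are given such that $\|Bz\|\le\beta$ whenever $\|z\|\le2R$.

(d) For $\|z\|\le2R$ and $\|v\|\le\beta$, the answers of the $j$th oracle satisfy $(1+\|y\|^2+\|a\|^2)^{1/2}\le K_j<\infty$.

The numbers $K_j$ are used only in the analysis. Given $\varepsilon>0$, put
$$\delta=\min\Big\{1,\frac{\mu\varepsilon^2}{10m}\Big\},\qquad\varrho=(m+4)\beta^2,\qquad D_j=2\dim E_j+1.$$
To an answer $(y,a)$ of the $j$th oracle we associate the *cut*
$$\ell(z,v,t):=t-\langle z,a\rangle-\langle y,v\rangle+\langle y,a\rangle=t-\langle z,v\rangle+\langle z-y,v-a\rangle.\tag{3.2}$$
It is an affine function on $E_j\times E_j\times\mathbb R$. For the queries in (d), we have $1\le\|\nabla\ell\|\le K_j$.

Let $U_j$ be the closed ball of radius $\varrho$ about the origin of this space if $D_j=\infty$, and a cube circumscribed about that ball if $D_j<\infty$. For each $j$, the method keeps the list $W_j$ of the cuts obtained so far. Its length is denoted by $k_j$. The list determines
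$$P_j=\{p\in U_j:\ \ell(p)\ge0\ \text{for all }\ell\in W_j\},$$
$$\varphi_j(z,v)=\min\{t\ge-\beta^2:\ \ell(z,v,t)\ge0\ \text{for all }\ell\in W_j\},$$
and the following nonnegative concave function on $P_j$:
$$G_j(p)=\begin{cases}e^{k_j/(70D_j)}\,\varrho^{-1/2}\,V(p,P_j)^{1/(2D_j)},&D_j<\infty,\\[1ex]1-\dfrac{\|p\|^2}{\varrho^2}+\displaystyle\sum_{\ell\in W_j}\frac{\delta^2}{2\varrho^2\|\nabla\ell\|^2},&D_j=\infty.\end{cases}\tag{3.3}$$
Note that $\varphi_j$ is a maximum of finitely many affine functions.

---

**Algorithm 1**

1: Start with empty lists $W_1,\dots,W_m$, and set $n:=1$.

2: Let
$$\Psi(z)=\langle z,Bz\rangle+\sum_{j=1}^m\varphi_j\big(z_j,-(Bz)_j\big).$$
Find $\hat z$ with $\|\hat z\|\le R$ and $\Psi(\hat z)\le\inf_{\|z\|\le R}\Psi(z)+\delta$. If $\Psi(\hat z)\ge-3m\delta$, **return** $\hat z$.

3: Let $\mathcal C$ be the set of all $p=(p_1,\dots,p_m)$, with $p_j=(z_j,v_j,t_j)\in P_j$, such that
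$$\|z\|\le2R,\qquad v=-Bz,\qquad\langle z,Bz\rangle+\sum_jt_j\le-m\delta.$$
For $G(p)=\sum_jG_j(p_j)$, find $p\in\mathcal C$ with $G(p)\ge\sup_{\mathcal C}G-\frac1{n(n+1)}$.

4: Take the first $j$ with $t_j-\langle z_j,v_j\rangle\le-\delta$. Call the $j$th oracle at $(z_j,v_j)$, and append the cut (3.2) to $W_j$.

5: Increase $n$ by one and **go to 2**.

---

**Remark 3.1.** Steps 2 and 3 are convex programs that involve only $B$ and the stored cuts. Each iteration that does not stop calls exactly one oracle. The factor $e^{k_j/(70D_j)}$ gives more weight to operators that have already been called often.

For problem (1.1), we impose the following conditions.

**Assumption 3.2.**

(a) Each $F_i$ is maximal monotone, and each $f_i$ is continuous and monotone.

(b) $\Omega\ne\emptyset$. Its point of minimum norm is denoted by $x^*$.

(c) The $T_i$ are known, together with a number $\tau\ge(\sum_i\|T_i\|^2)^{1/2}$.

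(d) There is $\Gamma\ge\max\{2,N+1,\tau,\|x^*\|\}$ such that $\|f_is\|\le\Gamma(1+\|s\|)$ for all $i$ and all $s\in H_i$.

By Lemma 2.2, condition (d) holds for some $\Gamma$ whenever the $f_i$ are uniformly continuous. The next algorithm does not use $\Gamma$.

---

**Algorithm 2**

1: Choose $h\in(0,1/2]$. For $w=(x,z_0,\dots,z_N,u_0,\dots,u_N)$, with $x\in H$ and $z_i,u_i\in H_i$, put
$$Q(w)=h^2\|x\|^2+\sum_{i=0}^N\|T_ix-u_i\|^2+h^{-4}\sum_{i=0}^N\|u_i-z_i\|^2.$$

2: Form (3.1) with $m=2N+3$ and $B=\frac12\nabla Q$. Assign the zero operator to $x$, the operator $f_i$ to $z_i$, and the operator $F_i$ to $u_i$. Use resolvent oracles for the $F_i$ and forward oracles for the others.

3: Run Algorithm 1 with $\mu=h^2/(14\tau^2)$, $R=1/h$, $\beta=8\tau^2h^{-5}$ and tolerance $h$. **Return** the first component $x_h$ of its output.

---

## 4. CONVERGENCE RESULTS

In the first three lemmas, Assumption 3.1 is in force.

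**Lemma 4.1.** *If (3.1) has a solution $z^*$ with $\|z^*\|\le R$ and Algorithm 1 returns $\hat z$, then $\|\hat z-z^*\|\le\varepsilon$.*

*Proof.* Put $v^*=-Bz^*$, so that $v_j^*\in M_jz_j^*$. By monotonicity and (3.2), every cut in $W_j$ is nonnegative at $(z_j^*,v_j^*,\langle z_j^*,v_j^*\rangle)$. Also $\langle z_j^*,v_j^*\rangle\ge-\beta^2$. Hence $\varphi_j(z_j^*,v_j^*)\le\langle z_j^*,v_j^*\rangle$, which gives $\Psi(z^*)\le0$.

The function $\Psi-\mu\|\cdot\|^2$ is convex. Therefore
$$\Psi(\hat z)-\delta\le\Psi\Big(\frac{\hat z+z^*}2\Big)\le\frac12\Psi(\hat z)-\frac\mu4\|\hat z-z^*\|^2.$$
The stopping test now gives $\mu\|\hat z-z^*\|^2\le4\delta+6m\delta\le\mu\varepsilon^2$. $\square$

**Lemma 4.2.** *If an iteration does not stop at Step 2, there is $\bar p\in\mathcal C$ such that each $P_j$ contains the ball of radius $\delta/K_j$ about $\bar p_j$. Moreover, Steps 3 and 4 are well defined.*

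*Proof.* Put $\hat v=-B\hat z$, $s_j=\varphi_j(\hat z_j,\hat v_j)$ and $\bar p_j=(\hat z_j,\hat v_j,s_j+\delta)$. We have $\Psi(\hat z)<0$, $|\langle\hat z,B\hat z\rangle|\le\beta^2$, and $s_l\ge-\beta^2$ for all $l$. Thus $|s_j|\le m\beta^2$, and
$$\|\bar p_j\|+\delta/K_j\le2\beta+m\beta^2+2\le\varrho.$$
Every cut in $W_j$ is at least $\delta$ at $\bar p_j$ and is $K_j$-Lipschitz. So the stated ball lies in $P_j$. Furthermore,
$$\langle\hat z,B\hat z\rangle+\sum_j(s_j+\delta)=\Psi(\hat z)+m\delta<-2m\delta,\tag{4.1}$$
and hence $\bar p\in\mathcal C$. Since $G$ is bounded on $\mathcal C$, Step 3 is well defined.

Finally, every $p\in\mathcal C$ satisfies
$$\sum_j\big(t_j-\langle z_j,v_j\rangle\big)=\sum_jt_j+\langle z,Bz\rangle\le-m\delta.$$
At least one term on the left is at most $-\delta$, as Step 4 requires. $\square$

**Lemma 4.3.** *In every iteration that reaches Step 3, $\sup_{\mathcal C}G\le2m$.*

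*Proof.* In the first iteration $G_j\le1$ for all $j$. For $D_j<\infty$, this follows from Hadamard's inequality: if $p+X\mathbb B$ lies in the cube $U_j$, the rows of $X$ in the coordinates of the cube have norm at most $\varrho$.

Suppose that iterations $n$ and $n+1$ both reach Step 3. Let $\mathcal C,G,p,j$ belong to the first, and let $\mathcal C',G'$ belong to the second. Take $p'\in\mathcal C'\subset\mathcal C$. Since $B$ is affine and monotone, $\mathcal C$ is convex, so $q=(p+p')/2\in\mathcal C$. By (2.1), (3.2) and Step 4, the new cut satisfies
$$\ell(p_j)\le-\delta,\qquad\ell(p_j')\ge0.$$

We claim that
$$2G_l(q_l)\ge G_l(p_l)+G_l'(p_l'),\qquad l=1,\dots,m.\tag{4.2}$$
For $l\ne j$ we have $G'_l=G_l$, and (4.2) is concavity. For $l=j$ and $D_j<\infty$, it is Lemma 2.4. For $l=j$ and $D_j=\infty$, the parallelogram law gives
$$2G_j(q_j)-G_j(p_j)-G_j(p_j')=\frac{\|p_j-p_j'\|^2}{2\varrho^2}\ge\frac{\delta^2}{2\varrho^2\|\nabla\ell\|^2}=G_j'(p_j')-G_j(p_j').$$

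Summing (4.2), we obtain
$$G'(p')\le2G(q)-G(p)\le\sup_{\mathcal C}G+\frac1{n(n+1)}.$$
The errors $1/(n(n+1))$ sum to one. Hence the supremum never exceeds $m+1\le2m$. $\square$

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 stops, and the following statements hold.*

(i) *For every $j$, the number of calls of the $j$th oracle is at most*
$$1+35D_j\log\frac{4m^2\varrho K_j}{\delta}\quad\text{if }D_j<\infty,\qquad1+4m\Big(\frac{\varrho K_j}\delta\Big)^2\quad\text{if }D_j=\infty.$$

(ii) *If (3.1) has a solution $z^*$ with $\|z^*\|\le R$, the output is within $\varepsilon$ of $z^*$.*

(iii) *If $\dim E<\infty$, the algorithm can be executed with a number of real arithmetic operations, including elementary functions, that is polynomial in $\dim E$ and $\log(m\beta K/\delta)$, where $K=\max_jK_j$.*

*Proof.* Consider an iteration that reaches Step 3. All the $G_l$ are nonnegative, so Lemmas 4.2 and 4.3 give $G_j(\bar p_j)\le2m$ for each $j$. If $D_j<\infty$, then $V(\bar p_j,P_j)\ge(\delta/K_j)^{D_j}$, and therefore
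$$e^{k_j/(70D_j)}\Big(\frac\delta{\varrho K_j}\Big)^{1/2}\le2m.$$
If $D_j=\infty$, then $k_j\delta^2/(2\varrho^2K_j^2)\le2m$. These inequalities hold before every oracle call, and a call increases one $k_j$ by one. This proves termination and (i). Statement (ii) is Lemma 4.1.

For (iii), note that (i) bounds the numbers of iterations and cuts polynomially. Put $\Lambda=m\beta K/\delta$. Step 2 minimizes over a ball an explicit convex function of oscillation at most $\Lambda^C$, so Lemma 2.3 applies.

In Step 3, eliminate $v$ and introduce symmetric matrices $X_j\succeq0$. Impose $\|X_j\nabla\ell\|\le\ell(p_j)$ for each affine inequality $\ell\ge0$ defining $P_j$, and replace $V(p_j,P_j)$ by $\det X_j$. This gives an equivalent concave maximization problem in $(z,t,X_1,\dots,X_m)$, with objective values in $[0,2m]$. Separation tests and supergradients take polynomially many operations.

The feasible set lies in a ball of radius $(\Lambda\dim E)^C$. The linear part of $B$ has norm at most $\beta$. Hence, by Lemma 4.2, (4.1) and $\|\hat z\|\le R$, the feasible set contains a ball of radius $\Lambda^{-C}$ about the point given by $\bar p$ and $X_j=\frac\delta{2K}I$. Lemma 2.3 applies again. $\square$

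We now turn to the SMVIPMOS.

**Lemma 4.4.** *Under Assumption 3.2, the data in Algorithm 2 satisfy Assumption 3.1 with $K_j\le(\Gamma/h)^C$. The system (3.1) has a unique solution $w=(x,z,u)$. If $h\le1/(6\Gamma^3)$, then*
$$\|w\|\le1/h,\qquad\|x\|\le\|x^*\|+2\Gamma^3h,\qquad\max_ie_i(x)\le2\Gamma h.$$

*Proof.* Note that $\tau\ge1$. For arbitrary $w$, put $s=Q(w)^{1/2}/h$. Then $\|x\|\le s$, $\|u\|\le2\tau s$ and $\|z\|\le3\tau s$. This gives the first inequality in
$$\frac{h^2}{14\tau^2}\|w\|^2\le Q(w)=\langle w,Bw\rangle\le4\tau^2h^{-4}\|w\|^2.\tag{4.3}$$
The second follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. Since $B$ is linear and self-adjoint, $\mu$ and $\beta$ are admissible.

Put $g_i=f_iT_ix^*$. Assumption 3.2(d) gives $(\sum_i\|g_i\|^2)^{1/2}\le2\Gamma^3$. Forward answers have norm at most $\beta+\Gamma(1+\beta)$. Since $(T_ix^*,-g_i)\in\operatorname{Gr}(F_i)$, Lemma 2.1(ii) bounds resolvent answers by $2\beta+6\Gamma^3$. Thus $K_j\le(\Gamma/h)^C$.

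By Lemma 2.1(i), the solution $w$ exists and is unique. With $r_i=T_ix-u_i$ and $a_i=f_iz_i$, it satisfies
$$h^2x+\sum_iT_i^*r_i=0,\qquad u_i-z_i=h^4a_i,\qquad r_i-a_i\in F_iu_i.\tag{4.4}$$
Let $(y,b)\in\operatorname{Gr}(A_i)$. Monotonicity of $f_i$ and $F_i$ gives
$$\langle a_i-f_iy,z_i-y\rangle\ge0,\qquad\langle r_i-a_i-b+f_iy,u_i-y\rangle\ge0.$$
Adding these inequalities, we get
$$\langle r_i-b,u_i-y\rangle\ge h^4\langle a_i-f_iy,a_i\rangle.\tag{4.5}$$

First take $(y,b)=(T_ix^*,0)$. Then
$$\langle r_i,T_i(x-x^*)\rangle\ge\|r_i\|^2+\tfrac12h^4\big(\|a_i\|^2-\|g_i\|^2\big).$$
By (4.4), the left-hand sides sum to $h^2\langle x,x^*-x\rangle\le\frac12h^2(\|x^*\|^2-\|x\|^2)$. For $h\le1/(6\Gamma^3)$, it follows that
$$h^2\|x\|^2+2\sum_i\|r_i\|^2+h^4\sum_i\|a_i\|^2\le h^2\|x^*\|^2+4h^4\Gamma^6\le2h^2\Gamma^2.$$
Hence $\|x\|\le\|x^*\|+2\Gamma^3h\le2\Gamma$, $\|r_i\|\le\Gamma h$ and $Q(w)\le2h^2\Gamma^2$. By (4.3), $\|w\|\le6\Gamma^2\le1/h$.

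Next take $y=J^{A_i}T_ix$ and $b=T_ix-y$ in (4.5). Since $r_i-b=y-u_i$,
$$\|u_i-y\|^2\le h^4\langle f_iy-a_i,a_i\rangle\le\tfrac14h^4\|f_iy\|^2.$$
The resolvent $J^{A_i}$ fixes $T_ix^*$, so $\|y\|\le\|T_ix^*\|+\|T_i(x-x^*)\|\le4\Gamma^2$. Thus $\|f_iy\|\le5\Gamma^3$ and $\|u_i-y\|\le h$. Finally,
$$e_i(x)\le\|r_i\|+\|u_i-y\|\le2\Gamma h.\qquad\square$$

**Theorem 4.2.** *Let Assumption 3.2 hold, and let $x_h$ be the output of Algorithm 2.*

(i) *For every $i$ with $d_i<\infty$, each of $f_i$ and $J^{F_i}$ is evaluated at most $Cd_i\log(\Gamma/h)$ times. If $d_i=\infty$, each is evaluated at most $(\Gamma/h)^C$ times.*

(ii) *If $h\le1/(6\Gamma^3)$, then $\max_ie_i(x_h)\le3\Gamma h$ and $\|x_h\|\le\|x^*\|+3\Gamma^3h$.*

(iii) *As $h\to0$, $x_h$ converges strongly to $x^*$.*

(iv) *If all $d_i$ are finite, the number of real arithmetic operations is polynomial in $\sum_id_i$ and $\log(\Gamma/h)$.*

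*In particular, for $\varepsilon\in(0,1)$, the choice $h=\varepsilon/(6\Gamma^3)$ gives $\max_ie_i(x_h)\le\varepsilon$ and $\|x_h\|\le\|x^*\|+\varepsilon$, with at most $Cd_i\log(\Gamma/\varepsilon)$ evaluations on each finite-dimensional $H_i$.*

*Proof.* The numbers $m$, $\varrho$, $K_j$ and $1/\delta$ are at most $(\Gamma/h)^C$. So (i) and (iv) follow from Theorem 4.1.

If $h\le1/(6\Gamma^3)$, Theorem 4.1(ii) gives $\|x_h-x\|\le h$, with $x$ as in Lemma 4.4. By Lemma 2.1(ii), each $e_i$ is $\Gamma$-Lipschitz. This proves (ii).

Let $h_n\to0$. By (ii), the sequence $\{x_{h_n}\}$ is bounded. By (ii) and Lemma 2.1(iii), each of its weak cluster points lies in $\Omega$ and has norm at most $\|x^*\|$. Such a point equals $x^*$, because $\Omega$ is closed and convex. Thus $x_{h_n}\rightharpoonup x^*$ and $\limsup_n\|x_{h_n}\|\le\|x^*\|$, which proves (iii). $\square$

**Remark 4.1.** Knowledge of $\Gamma$ is not needed for linear convergence of the residual. Run Algorithm 2 with $h_n=2^{-2^n}$ for $n=0,1,\dots$. Let $d_i<\infty$, and let $k_{n,i}$ be the total number of evaluations on $H_i$ in runs $0,\dots,n$. Then
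$$k_{n,i}\le Cd_i\big((n+1)\log\Gamma+2^{n+1}\big).$$
For all large $n$, Theorem 4.2(ii) therefore gives $\max_le_l(x_{h_n})\le3\Gamma\exp(-ck_{n,i}/d_i)$.

## 5. APPLICATIONS

### 5.1. Split variational inequality problem with multiple output sets

Let $C_i\subset H_i$ be nonempty, closed and convex, and let $F_i$ be the normal cone operator of $C_i$. Then $J^{F_i}$ is the metric projection $P_{C_i}$. Problem (1.1) asks that $T_ix$ solve the variational inequality for $f_i$ on $C_i$, for every $i$.

**Theorem 5.1.** *In this setting, let Assumption 3.2 hold. Suppose that, for some $\kappa\in(0,1]$ and all $i$, $\|f_is-f_iy\|\le\Gamma\|s-y\|^\kappa$ whenever $\|s-y\|\le1$. For $\varepsilon\in(0,1)$ and a suitable $h$, Algorithm 2 returns $x$ with*
$$\|T_ix-P_{C_i}(T_ix-f_iT_ix)\|\le\varepsilon,\qquad i=0,\dots,N.$$
*For each finite $d_i$, it uses at most $C\kappa^{-1}d_i\log(\Gamma/\varepsilon)$ evaluations of $f_i$ and projections onto $C_i$.*

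*Proof.* Put $s=T_ix$ and $y=J^{A_i}s$. Then $y=P_{C_i}(s-f_iy)$, so
$$\|s-P_{C_i}(s-f_is)\|\le\|s-y\|+\|f_is-f_iy\|.$$
Apply Theorem 4.2 with accuracy $(\varepsilon/(2\Gamma))^{1/\kappa}$. $\square$

### 5.2. Sums of linearly composed monotone operators

The operators need not have a common zero. Let $A_i:H_i\to2^{H_i}$ now be arbitrary maximal monotone operators, and consider
$$0\in\sum_{i=1}^NT_i^*A_i(T_ix).\tag{5.1}$$

**Theorem 5.2.** *Suppose that $x^*$ solves (5.1), with $g_i\in A_i(T_ix^*)$ and $\sum_iT_i^*g_i=0$. Let the $T_i$ and a number $\Gamma\ge\max\{2,N\}$ be known, where*
$$\sum_i\|T_i\|^2\le\Gamma^2,\qquad\|x^*\|^2+\sum_i\|g_i\|^2\le\Gamma^2.$$
*Let each $A_i$ be given either by $J^{A_i}$, or by a forward oracle that returns at every $s\in H_i$ an element of $A_is$ of norm at most $\Gamma(1+\|s\|)$.*

*For $\varepsilon\in(0,1)$, Algorithm 1 yields a point $\hat x$ for which there are $(z_i,a_i)\in\operatorname{Gr}(A_i)$ with*
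$$\max_i\|z_i-T_i\hat x\|\le\varepsilon,\qquad\Big\|\sum_iT_i^*a_i\Big\|\le\varepsilon,\qquad\sum_i\langle a_i,z_i-T_ix^*\rangle\le\varepsilon.\tag{5.2}$$
*For each finite $d_i$, it calls the oracle of $A_i$ at most $Cd_i\log(\Gamma/\varepsilon)$ times.*

*Proof.* Put $h=\varepsilon/(2\Gamma^2)$ and
$$Q(x,z)=h\|x\|^2+h^{-1}\sum_i\|T_ix-z_i\|^2,\qquad B=\tfrac12\nabla Q.$$
As in (4.3), $B$ is $h/(5\Gamma^2)$-strongly monotone and $\|B\|\le3\Gamma^2/h$. Assign the zero operator to $x$ and the operator $A_i$ to $z_i$. The unique solution of (3.1) satisfies
$$a_i:=(T_ix-z_i)/h\in A_iz_i,\qquad hx+\sum_iT_i^*a_i=0.$$
By monotonicity,
$$0\le\sum_i\langle a_i-g_i,z_i-T_ix^*\rangle=-h\langle x,x-x^*\rangle-h\langle a,a-g\rangle.$$
Thus $\|(x,a)\|\le\|(x^*,g)\|\le\Gamma$, and so $\|(x,z)\|\le3\Gamma^2$.

Run Algorithm 1 with $R=3\Gamma^2$, $\beta=18\Gamma^4/h$ and tolerance $h$. Let $\hat x$ be the first component of the output. Then $\|z_i-T_i\hat x\|\le2\Gamma h$ and $\|\sum_iT_i^*a_i\|\le\Gamma h$. Also,
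$$\sum_i\langle a_i,z_i-T_ix^*\rangle=h\langle x,x^*-x\rangle-h\|a\|^2\le h\Gamma^2/4.$$
This proves (5.2). As in Lemma 4.4, all oracle answers have norm at most $(\Gamma/\varepsilon)^C$. The count follows from Theorem 4.1(i). $\square$

### 5.3. Decomposable convex minimization

When the $T_i$ select coordinates, the next problem is the one studied in [13].

**Theorem 5.3.** *Let $\Phi(x)=\sum_{i=1}^N\phi_i(T_ix)$ on $\mathbb R^q$, where the $T_i$ are known with $\|T_i\|\le1$, and each $\phi_i:\mathbb R^{d_i}\to\mathbb R$ is convex and $L$-Lipschitz. Suppose that $\Phi$ has a minimizer of norm at most $R_0$, with $L$ and $R_0$ known. For $\varepsilon\in(0,1)$, a deterministic method finds $\hat x$ with*
$$\Phi(\hat x)\le\min\Phi+\varepsilon LR_0,$$
*using at most $Cd_i\log(2N/\varepsilon)$ subgradients of $\phi_i$ for every $i$. It uses no function values. Its number of real arithmetic operations is polynomial in $q+\sum_id_i$ and $\log(2/\varepsilon)$.*

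*Proof.* Rescale so that $L=R_0=1$, and let $x^*$ be a minimizer of norm at most one. By the subdifferential sum and chain rules, Theorem 5.2 applies with $A_i=\partial\phi_i$ and $\Gamma=N+1$. Use it with accuracy $\varepsilon/(N+1)$. Then
$$\Phi(\hat x)-\Phi(x^*)\le\sum_i\|T_i\hat x-z_i\|+\sum_i\langle a_i,z_i-T_ix^*\rangle\le\varepsilon.$$
The operation count is Theorem 4.1(iii). $\square$

## 6. WORST-CASE EXAMPLES

We show that the finite-dimensional bound in Theorem 4.2 has the right order, even for Lipschitz operators. The construction adapts the resisting oracle of Nemirovski and Yudin [20], combined with local smoothing as in [24].

**Lemma 6.1.** *Let $d,S\ge1$ be integers. One can answer $Sd$ successive, adaptively chosen queries in $\mathbb R^d$ so that the answers are the values of a firmly nonexpansive map $f$ on $\mathbb R^d$ that has a zero in the unit ball, and every answer has norm at least $2^{-15S-1}d^{-2}$.*

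*Proof.* We first work on a larger scale. Put
$$\rho_s=32^{-s},\qquad b_0=0,\qquad b_{s+1}=b_s-\tfrac12\rho_s^2,\qquad c_0=0\in\mathbb R^d,\qquad r=\rho_S^2/d.$$
We build a maximum of $1$-Lipschitz convex pieces in phases $s=0,\dots,S-1$. Each phase consists of $d$ queries and begins by adding the piece
$$y\mapsto b_s+\rho_s\|y-c_s\|_\infty-2\rho_s^2.$$
Let $x$ be the $k$th query of the phase. Among the coordinates not yet used in this phase, choose $l$ with the largest $|(x-c_s)_l|$. Let $\sigma_{s,l}\in\{-1,1\}$ be the sign of $(x-c_s)_l$, with either choice at zero. Add the piece
$$y\mapsto b_s+\rho_s\sigma_{s,l}(y-c_s)_l-\frac{k\rho_s^2}{4d}.$$
Answer $x-J^{r\partial\tilde g}x$, where $\tilde g$ is the maximum of the pieces added so far. At the end of the phase, set $c_{s+1}=c_s-\rho_s\sigma_s$.

Let $g$ be the final maximum, and let $f=I-J^{r\partial g}$. This map is firmly nonexpansive. Note that
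$$\|c_{s'}-c_s+\rho_s\sigma_s\|_\infty\le\rho_s/31\qquad(s'>s).\tag{6.1}$$

We check that the answers agree with $f$. For a query $x$ of phase $s$, put $U=2+\|x-c_s\|_\infty/\rho_s$. The two displayed pieces give
$$\tilde g(x)\ge b_{s+1}+\rho_s^2\max\{U-\tfrac72,\tfrac14\}\ge b_{s+1}+\rho_s^2U/15.\tag{6.2}$$
By (6.1), the pieces of later phases are at most $b_{s+1}+\rho_s^2U/32$ at $x$. By the choice of $l$, later pieces of the same phase are at most $\tilde g(x)-\rho_s^2/(4d)$ at $x$. Thus all later pieces are at most $\tilde g(x)-2r$ at $x$, and $g=\tilde g$ on the closed ball of radius $r$ about $x$.

The point $y=J^{r\partial\tilde g}x$ lies in this ball. Since $g\ge\tilde g$ with equality at $y$, we have $\partial\tilde g(y)\subset\partial g(y)$. Hence $y=J^{r\partial g}x$, and the answer equals $f(x)$.

Next we estimate its norm. By (6.1), each piece of any phase $s'$ is at most $b_{s'}-\frac{30}{31}\rho_{s'}^2\le b_S$ at $c_S$. So $g(c_S)\le b_S\le b_{s+1}$. Using (6.1), (6.2) and $\|x-y\|\le r$, we get
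$$g(y)-g(c_S)\ge\rho_s^2U/16,\qquad\|y-c_S\|\le2\sqrt d\,\rho_sU.$$
Since $f(x)/r\in\partial g(y)$, it follows that
$$\|f(x)\|\ge\frac{r\rho_s}{32\sqrt d}\ge\rho_S^3d^{-3/2}.$$

Finally, $g\ge\|\cdot\|_\infty-2$ and $g(c_S)\le0$. So $g$ has a minimizer of norm at most $2\sqrt d$, and this is a zero of $f$. Replacing $f$ by $f(2\sqrt d\,\cdot)/(2\sqrt d)$, and rescaling queries and answers accordingly, completes the proof. $\square$

**Theorem 6.1.** *Fix the spaces and the operators $T_i$. Let $\mathcal I$ be a set of indices with $d_i<\infty$ such that $x\mapsto(T_ix)_{i\in\mathcal I}$ is onto. For each $i\in\mathcal I$, select one of the maps $f_i$ and $J^{F_i}$. There is $\Gamma$, depending only on $N$ and the $T_i$, with the following property.*

*Let a deterministic method access the nonlinear data only through the maps $f_i$ and $J^{F_i}$. Suppose that it returns $x$ with $\max_ie_i(x)\le\varepsilon$ for all problems that have $1$-Lipschitz $f_i$ and satisfy Assumption 3.2 with this $\Gamma$. Then, on one such problem, it evaluates the selected map at least*
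$$d_i\Big\lfloor\frac1{15}\log_2\frac1{8d_i^2\varepsilon}\Big\rfloor\tag{6.3}$$
*times, simultaneously for all $i\in\mathcal I$.*

*Proof.* Let $S_i$ be the integer part in (6.3), and discard the indices with $S_i\le0$. Set every operator to zero except those selected for the remaining indices. For each of these, run the strategy of Lemma 6.1 with $(d,S)=(d_i,S_i)$, and call the resulting map $f^{(i)}$. According to the selection, put $f_i=f^{(i)}$ or define $F_i$ by $J^{F_i}=I-f^{(i)}$. After $S_id_i$ queries the map is fixed, and further queries are answered by evaluating it.

We have $\|f^{(i)}s\|\le1+\|s\|$. A bounded right inverse of $(T_i)_{i\in\mathcal I}$ gives a solution whose norm is bounded in terms of $N$ and the $T_i$. This determines $\Gamma$. Unfinished strategies can always be completed by arbitrary queries, so the method must stop. Let $x$ be its output.

Suppose that it has made fewer than $S_id_i$ queries for some $i$. For each such $i$, submit $T_ix$ as the next query and complete the strategy arbitrarily. Then $\|f^{(i)}T_ix\|\ge4\varepsilon$.

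If $J^{F_i}$ was selected, then $e_i(x)=\|f^{(i)}T_ix\|$. If $f_i$ was selected, then $y=J^{f_i}T_ix$ satisfies
$$\|f_iT_ix\|\le\|f_iy\|+\|T_ix-y\|=2e_i(x).$$
In both cases $e_i(x)>\varepsilon$, a contradiction. $\square$

**Remark 6.1.** For $\varepsilon\le\min\{2^{-40},d_i^{-4},1/\Gamma\}$, the bound (6.3) is at least $cd_i\log(\Gamma/\varepsilon)$. It then matches Theorem 4.2 up to an absolute constant. With $\mathcal I=\{i\}$, all other inclusions in the example are trivial.

## 7. CONCLUDING REMARK

We proposed a strongly convergent method for the SMVIPMOS with known linear operators and continuous monotone operators of at most linear growth. At high accuracy, an inclusion posed on a finite-dimensional space costs no more evaluations, up to a constant factor, than a deterministic method needs for it alone in the worst case. This holds for all such inclusions at once, and the upper bound extends to sums of monotone operators and to decomposable convex minimization.

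The rates for (1.1) concern residuals, and we claim no rate for the distance to $x^*$. For operators on infinite-dimensional spaces, our bound is only polynomial in $1/\varepsilon$ and is not claimed to be optimal. In that case we also do not estimate the cost of the auxiliary convex programs. In finite dimensions these programs have polynomial cost, but they are much more expensive than a Tseng step, so the method is aimed at problems in which operator evaluations dominate the work. We have not tested it numerically.

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012), 301–323.

[3] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275–283.

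[4] S. Reich, T.M. Tuyen, M.T.N. Ha, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020), 2335–2353.

[5] V.A. Uzor, T.O. Alakoya, O.T. Mewomo, On split monotone variational inclusion problem with multiple output sets with fixed point constraints, Comput. Methods Appl. Math., DOI: 10.1515/cmam-2022-0199.

[6] C. Izuchukwu, S. Reich, Y. Shehu, Relaxed inertial methods for solving the split monotone variational inclusion problem beyond co-coerciveness, Optimization, DOI: 10.1080/02331934.2021.1981895.

[7] O. Ogunleye, O.T. Mewomo, T.O. Alakoya, O.S. Iyiola, On fixed point algorithms for solving split inverse problems with applications, Appl. Set-Valued Anal. Optim. 5 (2023), 451–476.

[8] M. Wang, H. Liu, J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349.

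[9] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa, A. Titov, Generalized mirror prox for monotone variational inequalities: universality and inexact oracle, arXiv:1806.05140.

[10] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.

[11] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985), 515–522.

[12] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

[13] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, Adv. Neural Inf. Process. Syst. 35 (2022).

[14] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D.P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, Proc. 56th ACM Symposium on Theory of Computing, 2024.

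[15] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

[16] J. Eckstein, B.F. Svaiter, General projective splitting methods for sums of maximal monotone operators, SIAM J. Control Optim. 48 (2009), 787–811.

[17] P.R. Johnstone, J. Eckstein, Projective splitting with forward steps, Math. Program. 191 (2022), 631–670.

[18] S.P. Tarasov, L.G. Khachiyan, I.I. Erlikh, The method of inscribed ellipsoids, Soviet Math. Dokl. 37 (1988), 226–230.

[19] L.G. Khachiyan, An inequality for the volume of inscribed ellipsoids, Discrete Comput. Geom. 5 (1990), 219–222.

[20] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[22] R.J. Vanderbei, Uniform continuity is almost Lipschitz continuity, Technical report, Princeton University, 1991.

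[23] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, Philadelphia, 2001.

[24] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1–14.
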